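# SHARP THRESHOLDS FOR LEARNING THE VOTE IN NEAREST NEIGHBOUR DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

A voting rule classifies a point from the ordered labels of its $k$ nearest neighbours. We ask how large $k$ may be if a procedure based on $n$ observations is to match the best voting rule, uniformly over all distributions on $R^d$ without distance ties. For two classes and monotone rules this is possible if and only if $k=o(\log^2 n)$, and leave-one-out cross-validation achieves it. When $d\ge2$ and $k\ge C\log n\log\log n$, the minimax regret has exact order $\min(1,\sqrt k/\log n)$. For arbitrary rules and $M$ classes, with $M=2$ or $d\ge 2$, there is a sharp threshold at $k=\kappa_M^{-1}\log n$, where $\kappa_M$ is the infimum of the capacity per received symbol of the $M$-ary deletion channel. Some open problems are stated at the end.

*Key words and phrases:* Adaptive procedure, cross-validation, deletion channel, minimax regret, nearest neighbour discrimination.

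## 1. Introduction, Procedure and Results

Let $(X,\theta)$ take values in $R^d\times\Theta$, where $\Theta=\{0,\dots,M-1\}$. Let $Z^n=((X_i,\theta_i),\ i\le n)$ be an i.i.d. training sample and $R^*$ the Bayes risk. Distances are Euclidean. Our only standing assumption is that the distribution is *tie-free*, meaning $P(\|X-X_1\|=\|X-X_2\|)=0$. This holds whenever $X$ has a density.

For $1\le k<n$, let $B_n(x)\in\Theta^k$ list the labels, or ballots, of the $k$ nearest neighbours of $x$, nearest first. Let $B_{nj}$ be the corresponding *deleted word* of $X_j$, formed from the other $n-1$ observations. A *voting rule* is a map $\psi:\Theta^k\to\Theta$. Its error probability and its cross-validation error are

$$R_n(\psi)=P\big(\psi(B_n(X))\ne\theta\big),\qquad L_n(\psi)=\frac1n\sum_{j=1}^n I\big(\psi(B_{nj})\neq\theta_j\big).\tag{1}$$

The majority vote goes back to Fix and Hodges (1951), and Stone (1977) proved it consistent when $k\to\infty$ and $k/n\to0$. Chen and Wang (1994) chose $\psi_n^*$ by minimising $L_n$ over the majority votes of order at most $(\log n)^{\sigma_0}$, with $\sigma_0<1$. Under regularity conditions they obtained

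$$P\big(\psi_n^*(B_n(X))\ne\theta\big)\to R^*,\qquad L_n(\psi_n^*)\to R^*\quad\text{a.s.}\tag{2}$$

They suspected that $\sigma_0\ge1$ is impossible and left the question open.

For majority votes alone any $\sigma_0$ is allowed. This follows from Stone's theorem and known concentration inequalities, which we restate as Lemma 1. But the logarithm in Chen and Wang's proof comes from expanding the vote over all $M^k$ ballot words, a step that applies to any voting rule. This suggests a more basic question: *on how many neighbours can the vote itself be learned?*

For two classes there is a natural family of sensible votes. Write $S_t(b)=\sum_{i\le t}(2b_i-1)$ for the lead of class 1 after $t$ ballots, and define

$$b\preceq b'\iff S_t(b)\le S_t(b')\ \text{ for all } t\le k.\tag{3}$$

Call $\psi$ *monotone* if it is nondecreasing for $\preceq$. Equivalently, a class never loses by gaining a ballot or by having one of its ballots moved nearer. Examples are:

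- majority votes of any order up to $k$;
- weighted votes with nonnegative nonincreasing weights, such as those of Samworth (2012);
- locally adaptive rules that stop when $S_t$ leaves a corridor, such as that of Balsubramani et al. (2019), with a majority vote if this has not happened by time $k$.

Let $\mathcal V_k$ be the class of all voting rules and $\mathcal V_k^\uparrow$ the class of monotone ones. **Our procedure takes $\psi_n^*$ to be any minimiser of $L_n$ over $\mathcal V_k^\uparrow$.** A minimiser can be found in polynomial time, as a maximum closure problem on the $n$ deleted words (Picard (1976)).

For a class $\mathcal V$ put $R_n(\mathcal V)=\min_{\psi\in\mathcal V}R_n(\psi)$, and define the minimax regret

$$\Delta_n(\mathcal V)=\inf_{g}\ \sup_{P}\ \big\{P\big(g(X,Z^n)\ne\theta\big)-R_n(\mathcal V)\big\}.\tag{4}$$

Here $P$ ranges over the tie-free distributions on $R^d\times\Theta$. The infimum is over *all* discrimination procedures, whether or not they use neighbours.

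**THEOREM 1.** *Let $M=2$.*

*(a) For every tie-free distribution and all $1\le k<n$,*

$$P\big(\psi_n^*(B_n(X))\ne\theta\big)-R_n(\mathcal V_k^\uparrow)\le \frac{C_d\sqrt k}{\log n},\qquad E\big|L_n(\psi_n^*)-R_n(\mathcal V_k^\uparrow)\big|\le \frac{C_d\sqrt k}{\log n},\tag{5}$$

*where $C_d$ depends only on $d$. If $k\to\infty$ and $k=o(\log^2n)$, then (2) holds.*

*(b) There are absolute constants $c,C>0$ such that, for large $n$ and $C\log n\log\log n\le k<n$,*

$$\Delta_n(\mathcal V_k^\uparrow)\ge c\min\Big(1,\frac{\sqrt k}{\log n}\Big)\ \text{ if } d\ge2,\qquad \Delta_n(\mathcal V_k^\uparrow)\ge c\min\Big(1,\frac{k}{\log^2 n}\Big)\ \text{ if } d=1.\tag{6}$$

*Hence, in every dimension, $\Delta_n(\mathcal V_k^\uparrow)\to0$ if and only if $k=o(\log^2 n)$.*

*(c) If $d\ge2$ and $k=\lfloor(\log n)^{\sigma_0}\rfloor$ with $\sigma_0>2$, there is a fixed tie-free distribution, without a density, for which $R^*>0.49$ and $\liminf L_n(\psi_n^*)<0.02$ a.s.*

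So the critical exponent for monotone votes is $\sigma_0=2$. For unrestricted votes it is $\sigma_0=1$, the value Chen and Wang suspected, and the constant can be identified.

The *deletion channel* on $\Theta$ keeps each input symbol independently with probability $q$ and outputs the surviving subsequence. Let $\mathrm{Cap}_M(q)$ be its capacity, in nats per input symbol. By Dobrushin (1967), the maximal mutual information for inputs of length $N$ is $N\,\mathrm{Cap}_M(q)+o(N)$, and at every rate below $\mathrm{Cap}_M(q)$ there are codes with error tending to zero. Put

$$\kappa_M=\inf_{0<q<1}\mathrm{Cap}_M(q)/q.\tag{7}$$

**THEOREM 2.** *Let $M\ge2$ and $k/\log n\to a\in(0,\infty)$.*

*(a) If $a<1/\kappa_M$, then $\Delta_n(\mathcal V_k)=O(n^{-c})$ for some $c>0$. This is achieved by minimising $L_n$ over a list of voting rules that does not depend on the distribution.*

*(b) If $a>1/\kappa_M$, and $M=2$ or $d\ge2$, then $\liminf\Delta_n(\mathcal V_k)>0$.*

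Dalai (2011) showed that for $M=2$ the infimum in (7) is the limit as $q\to0$. Mitzenmacher and Drinea (2006) give $\kappa_M\ge\kappa_2\ge0.1185\log2$, and a preprint of Soysal (2026) gives $\kappa_2\le\frac14\log 2$. These bounds place the two-class threshold between $4\log_2n$ and $8.5\log_2n$.

Earlier theory concerns either a single rule or a small family. Distribution-free bounds for the cross-validation error of one rule are due to Rogers and Wagner (1978), Devroye and Wagner (1979) and Celisse and Mary-Huard (2018). The choice of $k$ is studied by Hall, Park and Samworth (2008) and, in regression, by Azadkia (2019). Zhang and Zhou (2007) learn a vote from the neighbours' label counts. In the related problem of denoising, Weissman et al. (2005) learn a full table on contexts of logarithmic length.

Counting and VC arguments stop at $k\approx\log_2n$ for two classes, even for monotone rules. Indeed, words with a common value of $\sum_tS_t$ are pairwise incomparable, so $\mathcal V_k^\uparrow$ has VC dimension at least $2^k/(k^2+1)$. Both theorems pass this point by using the noise that random sampling puts into the ranks of the neighbours.

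## 2. Proof of the Theorems

We need six lemmas. The first four serve the upper bounds and the last two the lower bounds. The letters $c,C$ denote positive constants that may change from line to line. Closeness of laws is measured in total variation.

For $A\subset\Theta^k\times\Theta$, let $R_n(A)$ be the probability that $(B_n(X),\theta)\in A$, and $R(A\mid Z^n)$ its conditional probability given $Z^n$. Let $L_n(A)$ be the fraction of indices $j$ with $(B_{nj},\theta_j)\in A$. A rule $\psi$ is identified with its error set $\{(b,j):\psi(b)\ne j\}$.

The first lemma combines the arguments of Devroye and Wagner (1979) and Devroye, Györfi and Lugosi (1996, Theorem 24.4).

**LEMMA 1.** *For a family of at most $e^H$ sets $A$, where $H\ge1$,*

$$E\max_A|L_n(A)-R_n(A)|+E\max_A|R(A\mid Z^n)-R_n(A)|\le C_d\,k\,(H/n)^{1/4}.\tag{8}$$

PROOF. We may assume $H\le n$. By Stone's cone lemma, almost surely each point is among the $k$ nearest neighbours of at most $\gamma_dk$ others. So resampling one observation changes at most $2\gamma_dk+1$ pairs (deleted word, label).

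Consider the frequency of $A$ among $m$ specified pairs from a sample of size at most $2n$. By Azuma's inequality it is sub-Gaussian with variance factor $C_dk^2n/m^2$. Its largest deviation from its mean, over the family, therefore has expectation at most $C_dk\sqrt{nH}/m$. Taking $m=n$ and using $|EL_n(A)-R_n(A)|\le k/n$ bounds the first term of (8).

For the second term, add $m=\lceil n^{3/4}H^{1/4}\rceil$ new observations. Let $T'(A)$ be the frequency of $A$ among them when neighbours are taken from $Z^n$. Let $T(A)$ be the frequency when neighbours are taken from all other observations. Then $E(T'(A)\mid Z^n)=R(A\mid Z^n)$. The new observations alter a given word with probability at most $km/n$, so $E\max_A|T-T'|\le km/n$. By Jensen's inequality the second term is at most $C_dk\sqrt{nH}/m+2km/n$. ∎

A *profile* is a measurable map $\pi$ from $[0,\infty)$ to the laws on $\Theta$. Mark the points of a unit rate Poisson process independently, using $\pi(t)$ for a point at $t$. Let $Q_\pi^k$ be the law of the first $k$ marks.

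**LEMMA 2.** *For almost every $x$, the law of $B_n(x)$ is within $k^2/n$ of $Q_\pi^k$ for some profile $\pi$.*

PROOF. For almost every $x$ the distribution function $F$ of $\|X_1-x\|$ is continuous. The variables $T_i=-n\log(1-F(\|X_i-x\|))$ are independent exponentials with mean $n$, ordered as the distances are. Let $\pi(t)$ be the law of $\theta_i$ given $T_i=t$. The first $k$ spacings of the $T_i$ are independent exponentials with rates $1-(i-1)/n$. An exponential law of rate $r\le1$ is within $1-r$ of the one of rate 1. Summing over $i\le k$ gives the claim. ∎

The next lemma is the key to Theorem 1(a). It says that a monotone rule can extract only about $\sqrt k$ bits from $k$ ballots, however irregular the distribution.

**LEMMA 3.** *Let $M=2$ and $0<\varepsilon\le1/2$. There is a partition of $\{0,1\}^k$ into at most $2^{30\sqrt k/\varepsilon}$ cells such that, for every profile $\pi$ and every monotone $\psi$,*

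$$Q_\pi^k\{b:\ \psi\text{ is not constant on the cell of }b\}\le8\varepsilon.\tag{9}$$

PROOF. *The partition.* For $l\ge0$ with $2^{l+1}\le k$, put
$$D_l=\lfloor\varepsilon k^{-1/4}2^{3l/4}\rfloor\le2^{l-1}.$$
Divide $\{0,\dots,k\}$ into intervals as follows. The points 0 and 1 stand alone. The part lying in $[2^{l+1},2^{l+2})$ is cut into as few intervals as possible, each with at most $D_l+1$ integers. The number of intervals is at most
$$2+\log_2k+2\varepsilon^{-1}k^{1/4}\sum_{2^l\le k}2^{l/4}\le15\sqrt k/\varepsilon.$$

A *box* is a product of two intervals. A word traces a lattice path, whose coordinates are the numbers of zeros and of ones seen so far. Put two words in the same cell if their paths visit the same boxes. A sequence of boxes is described by fewer than $30\sqrt k/\varepsilon-1$ steps to the right or upward, which gives the bound on the number of cells.

*Two perturbations of a Poisson process.* Let $N$ be a unit rate Poisson counting process with points $\Gamma_1<\Gamma_2<\cdots$. In each block $(\Gamma_{2^l},\Gamma_{2^{l+1}})$, insert $D_l$ independent uniform points to obtain $N^+$. Delete $D_l$ randomly chosen interior points instead to obtain $N^-$.

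If $2^{l+1}\le N(s)\le k$, then block $l$ is complete at time $s$. Hence, whenever $N(s)\le k$,

$$\text{the interval containing }N(s)\text{ lies in }[N^-(s),N^+(s)].\tag{10}$$

Cut a true Poisson process into blocks having the same numbers of points as the blocks of $N^\pm$. In both processes the block lengths are independent, and the interior points are uniform given the lengths. The only difference is that block $l$ has a gamma length of shape $2^l\pm D_l$ in the true process, and of shape $2^l$ in $N^\pm$.

The Hellinger affinity of gamma laws with shapes $r,s$ is $\Gamma(\frac{r+s}2)/\sqrt{\Gamma(r)\Gamma(s)}$. Since $(\log\Gamma)''(x)\le2/x$ for $x\ge1$, the affinity for block $l$ is at least $\exp(-D_l^22^{-l-1})$. Total variation is at most $\sqrt{1-\rho^2}$ when the affinity is $\rho$. So the law of $N^\pm$ is within

$$\Big(\sum_lD_l^22^{-l}\Big)^{1/2}\le\varepsilon\Big(k^{-1/2}\sum_{2^l\le k}2^{l/2}\Big)^{1/2}\le2\varepsilon\tag{11}$$

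of the law of $N$.

*Enclosing a cell.* Let $\Lambda_j(t)=\int_0^t\pi(s)\{j\}\,ds$. By altering $\pi$ beyond a large time and passing to the limit, we may assume that both $\Lambda_j$ are unbounded. Generate a word $B$ of law $Q_\pi^k$ from the class counts $N_j(\Lambda_j(t))$, where $N_0,N_1$ are independent unit rate Poisson processes. In the same way, generate $B^+$ from $(N_0^-,N_1^+)$ and $B^-$ from $(N_0^+,N_1^-)$. By (11), both laws are within $4\varepsilon$ of $Q_\pi^k$.

Let $b$ be in the cell of $B$, and let $(r_0,r_1)$ be a point of its path. The path of $B$ visits the box of this point. By (10), the infinite path that generates $B^+$ then passes through some $(r_0',r_1')$ with $r_0'\le r_0$ and $r_1'\ge r_1$. It follows that $B^+$ has at least $r_1$ ones among its first $r_0+r_1$ ballots. Thus $b\preceq B^+$, and symmetrically $B^-\preceq b$. The probability in (9) is therefore at most $E\psi(B^+)-E\psi(B^-)\le8\varepsilon$. ∎

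The last step of the next proof is the channel resolvability argument of Han and Verdú (1993).

**LEMMA 4.** *Let $\kappa>\kappa_M$. There is $c>0$ such that, for all large $k$, some list $\Psi_k\subset\mathcal V_k$ with $\log|\Psi_k|\le e^{\kappa k}$ satisfies*

$$R_n(\Psi_k)\le R_n(\mathcal V_k)+e^{-ck}+2k^2/n\tag{12}$$

*for all $n>k$ and all tie-free distributions.*

PROOF. Write $\kappa=\kappa_M+6\delta$. We may assume $\delta<1/4$.

*The information in $\ell$ ballots.* Choose $q$ with $\mathrm{Cap}_M(q)/q<\kappa_M+\delta$. Let $\pi$ be a random profile taking finitely many values. A word $B$ of law $Q_\pi^\ell$ is obtained by marking a Poisson process of rate $1/q$ and keeping each point with probability $q$.

Let $Y$ be what survives of the first $N=\lceil(\ell+\ell^{2/3})/q\rceil$ marks. It is an output of the deletion channel, and it determines $B$ when its length $|Y|$ is at least $\ell$. Uniformly in the law of $\pi$,
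$$I(\pi;B)\le I(\pi;Y)+H(B\mid Y)\le N\,\mathrm{Cap}_M(q)+o(\ell)+P(|Y|<\ell)\,\ell\log M.$$
Fix $\ell$ so large that the right side is at most $\ell(\kappa_M+\delta)$.

For a channel with finite output alphabet, the supremum of the mutual information equals the radius of the set of output laws in Kullback–Leibler divergence (Kemperman (1974)). So there is a law $Q_0$ on $\Theta^\ell$ with

$$D(Q_\pi^\ell\,\|\,Q_0)\le\ell(\kappa_M+\delta)\quad\text{for every profile }\pi.\tag{13}$$

The uniform profile shows that $Q_0$ is strictly positive.

*A dominating law.* Split the first $r\ell$ marks, where $r=\lceil k/\ell\rceil$, into $r$ blocks. Their log likelihood ratio with respect to $Q_0^{\otimes r}$ is $\sum_i\xi_i$, where $\xi_i$ is the conditional log likelihood ratio of block $i$.

Given the earlier blocks, the law of block $i$ is a mixture of the laws $Q^\ell_{\pi(t+\cdot)}$, by the strong Markov property. By (13) and convexity, $\xi_i$ has conditional mean at most $\ell(\kappa_M+\delta)$. Also $\xi_i$ is bounded above, and its conditional second moment is bounded, by constants depending only on $Q_0$. Hence
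$$E(e^{s\xi_i}\mid\text{earlier blocks})\le\exp\{s\ell(\kappa_M+\delta)+Cs^2\},\qquad 0<s\le1.$$
With $\gamma=e^{(\kappa_M+2\delta)k}$, Chernoff's bound gives $P(\sum_i\xi_i>\log\gamma)\le e^{-ck}$. Let $\bar Q$ be the marginal of $Q_0^{\otimes r}$ on the first $k$ marks. Summing out the remaining marks, we obtain

$$\sum_b\big(Q_\pi^k(b)-\gamma\bar Q(b)\big)^+\le e^{-ck}\quad\text{for every }\pi.\tag{14}$$

*Finitely many profiles.* Cover $[0,2k]$ by intervals of length $h=e^{-\delta k}$. On each, replace $\pi$ by its average, rounded to a fixed $h$-net of the simplex. Beyond them, make $\pi$ uniform. The resulting set $\mathcal N$ of profiles has $\log|\mathcal N|\le e^{2\delta k}$ for large $k$.

The old and new words can be coupled to agree unless the $k$th point comes after time $2k$, or some interval holds two points, or rounding changes a mark. These events have total probability at most $e^{-k/4}+Ckh$. By Lemma 2, the law of $(B_n(X),\theta)$ is within $k^2/n+e^{-ck}$ of
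$$\Pi(b,j)=E\big[Q^k_{\pi(X)}(b)\,I(\theta=j)\big],$$
where $\pi(x)\in\mathcal N$ gives the best approximation to the law of $B_n(x)$.

*The list.* Let $\hat\Pi(b,j)$ be the average of $Q^k_{\pi(X)}(b)I(\theta=j)$ over $T=\lceil\gamma e^{\delta k}\rceil$ independent copies of $(X,\theta)$. Truncate each $Q_\pi^k$ at $\gamma\bar Q$. Use (14) for the excess and a variance bound for the rest. This gives
$$E\sum_{b,j}|\hat\Pi-\Pi|\le2e^{-ck}+\sum_{b,j}\Big(\frac{\gamma\bar Q(b)\Pi(b,j)}T\Big)^{1/2}\le2e^{-ck}+(Me^{-\delta k})^{1/2}.$$

For each $T$-tuple from $\mathcal N\times\Theta$, put into $\Psi_k$ one rule that is optimal under the corresponding $\hat\Pi$. Then $\log|\Psi_k|\le T(e^{2\delta k}+\log M)\le e^{\kappa k}$. Some tuple makes $\hat\Pi$ exponentially close to $\Pi$, and its rule satisfies (12). ∎

For the lower bounds we arrange that the ballots spell out the location of the test point. The next lemma does this with a vernier scale, in which $2J$ marks distinguish $J^2$ positions.

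**LEMMA 5.** *Let $M=2$ or $d\ge2$. Let $\nu\in\{1,2\}$ with $\nu\le d$, let $J\ge1$, and let $y\in\Theta^r$. There is a finite set in $R^d$, called a district, whose mutual distances are all distinct and which consists of:*

- *$J^{2\nu}$ query sites;*
- *$2\nu J$ ordered pairs of sites, called letters, half of type U and half of type D;*
- *$r$ code sites, labelled $y_1,\dots,y_r$.*

*It has the following properties.*

*(i) In order of distance from a query site, the query sites come first. The letters come next, each with its first site followed immediately by its second. The code sites come last, in their given order.*

*(ii) The sequence of letter types seen from a query site determines that site.*

*(iii) From a code site, the code sites with the same label are nearer than all other sites.*

PROOF. The query sites are the points $x$ with $2x_l\in\{\frac12,\frac32,\dots,J^2-\frac12\}$ for $l\le\nu$ and all other coordinates zero. Let $\rho$ be large. On the $l$th axis, for $l\le\nu$ and $0\le i,j<J$, put
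$$\text{a U letter at }\ l\rho+i,\ \ l\rho+i+0.1,\qquad\text{a D letter at }\ -(l\rho-jJ),\ \ -(l\rho-jJ+0.1).$$
As $\rho\to\infty$, the distances from $x$ to their first sites are $l\rho+i-x_l+o(1)$ and $l\rho-jJ+x_l+o(1)$. So D letter $j$ precedes U letter $i$ exactly when $i+jJ>2x_l$, and no two letters interlace. Since $i+jJ$ takes each value $0,\dots,J^2-1$ once, the number of such pairs determines $x_l$.

Choose distinct unit vectors $v_0,\dots,v_{M-1}$, and put the $i$th code site at $(\rho^3+i\rho)v_{y_i}$. Then (i)–(iii) hold for large $\rho$. They survive a small perturbation that makes all distances distinct. ∎

We turn districts into a distribution as follows. Give each site a label and a *weight*, with total weight $K$ in every district. Place $\lfloor n/K\rfloor$ districts far apart. Replace a site of weight $w$ by a uniform mass $w/n$ on a ball so small that the distance comparisons above persist. Put the remaining mass, at most $K/n$, on a remote ball with label 0.

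Measure distance from a test point by the total weight lying nearer. On this scale, the training points of its district are within $K/n$ of a unit rate Poisson process on $[0,K]$, by the Poisson approximation to the binomial law. We use this without further comment.

The last lemma rests on a greedy code of the kind introduced by Levenshtein (1966). Let $z\in\{1,2\}^\ell$ and $w\ge100$. A *trace* of $z$ is a contiguous segment, of length at least $2.98w\ell$, of a word
$$1^{r_1}0^{s_1}\cdots1^{r_\ell}0^{s_\ell}\qquad\text{with }\ |r_i-z_iw|\le w/100,\quad|s_i-z_iw|\le w/100.$$

**LEMMA 6.** *For large even $\ell$ there is a set of at least $2^{\ell/4}$ words in $\{1,2\}^\ell$, each containing $\ell/2$ twos, with the following property. If $b,b'$ are traces of distinct members and have the same length $m$, then for every real $s$,*

$$\sum_{t=0}^m|s+S_t(b)-S_t(b')|\ge10^{-6}w^2\ell.\tag{15}$$

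PROOF. A given word shares a subsequence of length at least $0.95\ell$ with at most
$$\binom{\ell}{\lfloor0.05\ell\rfloor}^22^{0.05\ell}\le2^{0.63\ell}$$
words. At least $2^\ell/(\ell+1)$ words contain $\ell/2$ twos. So we can greedily choose $2^{\ell/4}$ of them, no two sharing such a subsequence.

Suppose that (15) fails for traces $b,b'$ of distinct members $z,z'$. Put $f(t)=s+S_t(b)-S_t(b')$, and call $1^{r_i}0^{s_i}$ the $i$th *tent* of $b$. The full word has length at most $3.02w\ell$, and each tent has length at least $1.98w$. So at most $0.021\ell+2$ tents fail to lie wholly in the trace.

The function $f$ moves by at most 2 per step. If $|f|>w/20$ somewhere on a tent, endpoints included, then $|f|$ sums to at least $w^2/3200$ on that tent. Each index belongs to at most two tents, so there are at most $0.0064\ell$ such tents. Hence, for at least $0.95\ell$ indices $i$, tents $i-1$ and $i$ both lie in the trace and $|f|\le w/20$ on them.

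Fix such an $i$. On these two tents, a run of $b$ and a run of the opposite symbol in $b'$ overlap in at most $w/20$ places, because $f$ moves monotonically at speed 2 there. All runs of $b'$ except its first and last have length at least $0.99w$. So runs of zeros in $b'$ can meet the run $1^{r_i}$ only at its two ends, and one run of ones in $b'$ covers the rest. That run extends at most $w/20$ places beyond either end.

It is therefore a complete run $1^{r'_j}$ with $|r'_j-r_i|\le w/10$, which forces $z'_j=z_i$. The map $i\mapsto j$ is strictly increasing. Thus $z$ and $z'$ share a subsequence of length at least $0.95\ell$, a contradiction. ∎

We now prove the theorems.

**PROOF OF THEOREM 1(a).** Put $\varepsilon=60\sqrt k/\log_2n$. If $\varepsilon>1/2$, then (5) is trivial. Otherwise $k\le\log^2n$, and Lemma 3 gives at most $\sqrt n$ cells. Apply Lemma 1, with $H=2\sqrt n$, to all unions of sets of the form (cell)$\times\{j\}$.

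The error set of a monotone $\psi$ lies between two such unions, which differ only on cells where $\psi$ is not constant. By Lemmas 2 and 3, their $R_n$-values differ by at most $8\varepsilon+k^2/n$. Hence
$$U=\max_{\psi\in\mathcal V_k^\uparrow}|L_n(\psi)-R_n(\psi)|+\max_{\psi\in\mathcal V_k^\uparrow}|R(\psi\mid Z^n)-R_n(\psi)|$$
satisfies
$$EU\le16\varepsilon+2k^2/n+C_dkn^{-1/8}\le C_d\sqrt k/\log n.$$
Since $\psi_n^*$ minimises $L_n$, we have $R(\psi_n^*\mid Z^n)\le R_n(\mathcal V_k^\uparrow)+2U$ and $|L_n(\psi_n^*)-R_n(\mathcal V_k^\uparrow)|\le U$. This proves (5).

Now let $k\to\infty$ with $k=o(\log^2n)$. The majority vote is monotone, so Stone's theorem gives $R_n(\mathcal V_k^\uparrow)\to R^*$. Resampling one observation changes $L_n(\psi_n^*)=\min_\psi L_n(\psi)$ by at most $(2\gamma_dk+1)/n$. Azuma's inequality and the Borel–Cantelli lemma give $L_n(\psi_n^*)-EL_n(\psi_n^*)\to0$ a.s. Together with (5), this proves (2). ∎

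**PROOF OF THEOREM 1(b).** The classes increase with $k$, so we may assume $k\le\log^2n$. It suffices to bound from below the regret averaged over a random choice of distribution.

*The distribution.* Put $\nu=\min(d,2)$ and
$$\ell=2\lceil2\log_2n\rceil,\qquad w=\frac k{6\ell},\qquad W=30\sqrt k,\qquad J=\Big\lfloor\frac k{64W}\Big\rfloor,$$
$$\beta=\frac{10^{-8}w}W,\qquad u=\min\Big(\frac\beta6,\frac k{8J^{2\nu}}\Big).$$
Then $\beta$ has order $\sqrt k/\log n$, and $2w\le W$. The lower bound on $k$ makes $w$ at least a large multiple of $\log\log n$.

Assign to each district its own word $z$ from Lemma 6, and set up its sites as follows.

- Each query site $a$ has weight $u$ and an independent fair random label $\sigma_a$.
- Each letter site has weight $W$. The labels are $(1,0)$ for type U and $(0,1)$ for type D.
- The $2\ell$ code sites have labels $1,0,1,0,\dots$ and weights $z_1w,z_1w,z_2w,z_2w,\dots$, totalling $k/2$.

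The total weight $K$ of a district lies between $k/2$ and $3k/4$.

*Typical words.* For a query site $a$, let $\mu_a(t)$ be the weight labelled 1 minus the weight labelled 0 among the nearest $t$ units, with query sites counted as neutral. This function is 1-Lipschitz, is bounded by $W$, and does not depend on $\sigma$. Put $m=\lfloor K-W\rfloor$ and $t_0=\lceil K-k/2+W\rceil$. Let $T_a$ be the set of words $b$ such that

$$b_1\ne b_2,\qquad\max_{t\le m}|S_t(b)-\mu_a(t)|<W/2,\qquad(b_{t_0+1},\dots,b_m)\text{ is a trace of }z.\tag{16}$$

We claim that, given that $X$ lies in the ball of $a$, the word $B_n(X)$ belongs to $T_a$ with probability at least $1/3$. Consider three processes on $[0,K]$:

- the number of training points, minus $t$;
- their lead, minus its conditional mean given $\sigma$;
- that conditional mean, minus $\mu_a(t)$.

The first two are martingales and the third is an interpolated random walk. Each has variance at most $k$. By Kolmogorov's inequality, all three stay below $W/6$ in absolute value except with probability $0.12$. On that event the $t$th point, for $t\le m$, arrives within $W/6$ of time $t$. So the second condition in (16) holds, and ballots $t_0+1,\dots,m$ come from code sites.

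Every code site receives a number of points within $w/100$ of its weight, except with probability at most $4\ell e^{-cw}=o(1)$. Since $m-t_0\ge2.98w\ell$ for large $n$, the third condition holds. Finally, with probability at least $1-u-o(1)$ the first two ballots come from distinct query sites, and they then differ with probability $1/2$. This proves the claim.

*Incomparable sets.* On $T_a$, the quantity $F(b)=\sum_{t\le m}S_t(b)$ satisfies $|F|\le2Wk$. This range is covered by at most $25\cdot10^6\,W/w$ half-open intervals of length $10^{-6}w^2\ell$. So for one of them, $I$ say, the sets $G_a=\{b\in T_a:F(b)\in I\}$ satisfy

$$P\big(B_n(X)\in G_{a(X)}\ \big|\ X\text{ lies in a query ball}\big)\ge\beta,\tag{17}$$

where $a(X)$ is the site of $X$.

If $a\ne a'$, then any $b\in G_a$ and $b'\in G_{a'}$ are incomparable. There are two cases.

Suppose $a,a'$ lie in the same district. Their type sequences differ but contain equally many U's. So $\mu_a-\mu_{a'}$ equals $2W$ at the centre of one letter and $-2W$ at the centre of another. By (16), $S_t(b)-S_t(b')$ takes both signs.

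Suppose they lie in different districts. Comparability would give
$$\sum_{t\le m}|S_t(b)-S_t(b')|=|F(b)-F(b')|<10^{-6}w^2\ell,$$
which contradicts (15).

*A good monotone rule.* If $b_1=b_2$, set $\psi_\sigma(b)=b_1$. Otherwise set $\psi_\sigma(b)=1$ exactly when $b\succeq b'$ for some $b'\in G_a$ with $\sigma_a=1$. This rule is monotone in $b$. It is also nondecreasing in each $\sigma_a$, and it equals $\sigma_a$ on $G_a$.

Suppose $X$ lies in the ball of a query site $a$. With probability at least $1-u$ that ball contains no training point, and then $Z^n$ does not depend on $\sigma_a$. On this event every procedure errs with probability $1/2$. The rule $\psi_\sigma$ errs with probability at most $1/2$, and it does not err when $B_n(X)\in G_a$. By (17), its advantage on query balls is at least
$$\frac{1-u}2-u-\frac{1-\beta}2\ge\frac\beta4.$$

On a letter ball or code ball, $\psi_\sigma$ is correct unless the ball contains fewer than two training points. This has probability at most $e^{-cw}\le k^{-2}$. Hence
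$$\Delta_n(\mathcal V_k^\uparrow)\ge\frac\beta4\cdot\frac{uJ^{2\nu}}K\Big(1-\frac Kn\Big)-\frac1{k^2}-\frac Kn.$$
The ratio $uJ^{2\nu}/K$ is at least $c$ when $\nu=2$, and at least $c\beta$ when $\nu=1$. Since $\beta\ge k^{-1/2}$ for large $n$, the last two terms are negligible. This proves (6). ∎

**PROOF OF THEOREM 1(c).** Choose $\tau\in(1/2,2/3)$ with $\tau+1/\sigma_0<1$. For a given $n$, use districts with $\nu=2$, $J=\lfloor k^{1/3}\rfloor$ and $W=k^\tau$. The query sites share weight $k/2$ equally, so each has weight $o(1)$. The letters are as in part (b). The code sites have weight $W$ and spell $O(\log n)$ further letters, half U and half D, in an order that differs from district to district. Letter and code sites together have weight $o(k)$.

We build the distribution in stages, starting from one *open* atom of mass 1. At stage $i$ choose $n=n_i$ very large, and do the following.

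1. Replace each open atom by as many well separated districts as its mass allows, scaled into a tiny neighbourhood of the atom. Keep the remaining mass as a separate open atom.
2. At each letter or code site, *close* a fraction $\alpha_i=100^{-i}$ of the mass. That is, spread it over a tiny ball beside the site and give it the label of the site.
3. Let all other mass at the sites form the new open atoms.

Keep the mutual distances of the open atoms distinct. Take later neighbourhoods so small that they avoid the closed balls and all earlier distance comparisons persist. In the limit, give fair coin labels to the mass that is never closed.

The closed mass is at most $1/99$, so $R^*>0.49$. The closed part has a density, and three independent points of the other part are almost surely separated at some stage. So the distribution is tie-free.

Every district closes equal masses of the two labels. Hence each open atom ends up evenly divided between the classes. At sample size $n_i$, the mean lead seen from a query site of stage $i$ is therefore $\alpha_iW$ at the centre of a U letter and $-\alpha_iW$ at the centre of a D letter.

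Take $n_i$ so large that $\alpha_iW/\sqrt k\to\infty$ and the remainders in step 1 have total mass tending to zero. By Kolmogorov's inequality, with probability tending to one the signs of $S_t$ at these centres reproduce all the letter types. The same holds for deleted words, since omitting one observation changes a word with probability at most $k/n$. Two words with this property that come from different query sites are incomparable. Also, a sample point shares its query site with another with probability $o(1)$.

So, with probability tending to one, all but a fraction $1/99+o(1)$ of the deleted words are pairwise incomparable. A monotone rule can fit any labels on such words. Thus $P(L_{n_i}(\psi_{n_i}^*)>0.015)\to0$, and Fatou's lemma gives $\liminf L_n(\psi_n^*)\le0.015$ a.s. ∎

**PROOF OF THEOREM 2(a).** Choose $\kappa>\kappa_M$ with $a\kappa<1$, and minimise $L_n$ over the list $\Psi_k$ of Lemma 4. By (8) and (12), the regret is at most
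$$C_dk(e^{\kappa k}/n)^{1/4}+e^{-ck}+2k^2/n.$$
Each term is bounded by a negative power of $n$. ∎

**PROOF OF THEOREM 2(b).** We use the relation between deletions and Poisson repetitions, which Mitzenmacher and Drinea (2006) exploited in the opposite direction.

Let $h$ be the binary entropy function in nats. Since $a\kappa_M>1$, we can fix small $\delta,\lambda>0$ such that, with $q=1-e^{-\lambda}$,

$$a\big\{(1-\delta)(1-2\delta)\kappa_Mq/\lambda-h(\lambda)\big\}>1.\tag{18}$$

Put $N=\lfloor(1-2\delta)k/\lambda\rfloor$. By (7), the deletion channel with parameter $q$ has a code of length $N$ with at least $\exp\{(1-\delta)\kappa_MqN\}$ codewords and decoding error $o(1)$.

*The distribution.* Use districts with $\nu=1$, $J=\lfloor k^{2/3}\rfloor$ and $W=k^{1/4}$.

- Each query site has weight $u=\delta k/J^2=O(k^{-1/3})$ and an independent uniform label.
- Each letter has labels $(1,0)$. The weights are $(W,W)$ for type U and $(2W,W)$ for type D.
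- There are $N$ code sites of weight $\lambda$. They spell a codeword drawn uniformly and independently for each district.
- A final code site has label 0 and weight $2\delta k$.

Thus $K=(1+\delta+o(1))k$. Suppose $X$ lies in a query ball. With probability $1-o(1)$, all $k$ ballots come from its district, and they include all points that precede the final site. We show that the ballots then identify the site of $X$ with probability $1-o(1)$.

*Reading the position.* With probability $1-o(1)$, no query site holds five training points, because $J^2u^5\to0$. Likewise, no $\lceil2\log_2k\rceil$ consecutive occupied query sites share a label. So the query ballots, of which there are about $\delta k$, have runs of length $O(\log k)=o(W)$.

Also, with probability $1-o(1)$, every letter site receives a number of points within 10% of its weight. The letters are then the first $2J$ runs of ones of length at least $W/2$. A letter has type D exactly when its run is longer than $3W/2$. By Lemma 5(ii), this determines the query site within the district.

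*Reading the district.* Each of the $N$ code sites is occupied independently with probability $q$. Keeping one ballot from each occupied site therefore gives an output of the deletion channel. The number of discarded ballots has mean $N(\lambda-q)\le\lambda k/2$ and variance $O(k)$. So it is at most $\lambda k$ with probability $1-o(1)$.

Call a codeword a *candidate* if the decoder returns it on some segment of $B_n(X)$ from which at most $\lambda k$ symbols have been removed. The true codeword is a candidate with probability $1-o(1)$. There are at most $(k+1)^2e^{kh(\lambda)}$ candidates.

The codewords of the other districts are uniform and independent of the ballots from this one. So the probability that any of them is a candidate is at most
$$o(1)+n(k+1)^2\exp\{kh(\lambda)-(1-\delta)\kappa_MqN\},$$
which tends to zero by (18).

*The rule.* If the first $\lfloor W/2\rfloor$ ballots agree, output their common label. Otherwise read off the query site as above and output its label, or 0 if the reading fails. For each realisation of the distribution this is a member of $\mathcal V_k$.

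It is correct with probability $1-o(1)$ on query balls, as just shown, and on letter balls, which have weight at least $W$. By Lemma 5(iii) the same holds on code balls, except for labels whose code sites have total weight below $W$. These account for probability at most $MW/K=o(1)$. Hence the average of $R_n(\mathcal V_k)$ tends to zero.

On the other hand, $X$ falls in a query ball containing no training point with probability $\delta/(1+\delta)-o(1)$. There every procedure errs with average probability $1-1/M$. Therefore
$$\liminf\Delta_n(\mathcal V_k)\ge\Big(1-\frac1M\Big)\frac{\delta}{1+\delta}>0.\qquad∎$$

## 3. Discussion

The admissible exponent in the range $(\log n)^{\sigma_0}$ depends on what is learned. Any exponent is allowed for the order of a majority vote. The critical exponent is 2 for a monotone vote between two classes, and 1 for an arbitrary vote.

Both terms in (4) change by at most $n+1$ times the total variation distance between distributions. So Theorems 1(b) and 2(b) remain true if the supremum is restricted to positive continuous densities and Lipschitz posterior probabilities, with no bound on the Lipschitz constant. The single distribution in Theorem 1(c), by contrast, does not satisfy the conditions of Chen and Wang. Note also that the list in Theorem 2(a) is far too long to search in practice, whereas the monotone procedure runs in polynomial time.

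Three questions remain open. Does (2) hold for every fixed tie-free distribution when the monotone procedure is used with $\sigma_0=2$ exactly? What is the exact order of $\Delta_n(\mathcal V_k^\uparrow)$ on the real line, where (5) and (6) give the same threshold but different rates? Is there a notion of monotone vote for $M\ge3$ that includes weighted plurality and still has threshold $\log^2n$?
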